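\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inp}[2]{\langle#1,#2\rangle}
\newcommand{\fl}{\texttt{FL}}
\newcommand{\afl}{\texttt{AFL}}

\begin{document}

\title{Asynchronous Federated Learning: A Short Convergence Proof for Strongly Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Asynchronous Federated Learning (\afl), clients take stochastic gradient steps from outdated copies of a shared model. Forootani and Iervolino state a convergence bound for this method on smooth, strongly convex objectives and derive it through seven lemmas. We give a short proof with smaller constants. The server step, the client drift and the staleness are all sums of gradients. One estimate controls all three, and one negative term in the three-point identity absorbs them.

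Taken literally, the original statement is false. It needs the additive server update used in its proof, and it needs a minimum number of rounds. We give counterexamples on both points and prove the theorem under these two conditions, for any bounded staleness. The same argument covers sequential training and partial participation.
\end{abstract}

\begin{IEEEkeywords}
Asynchronous Federated Learning, Client Drift, Staleness, Random Reshuffling, Bregman Divergence.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Federated Learning (\fl) fits one model to data held by many clients, who exchange model updates in place of the data \cite{mcmahan}. Clients may train in parallel, in sequence, or asynchronously. In each case the gradients are evaluated away from the current global model, and a convergence proof must control this ``client drift'' \cite{scaffold}.

For Asynchronous \fl~(\afl) with $C$ clients, $I$ local steps and learning rate $\lambda$, Forootani and Iervolino \cite[Theorem~1]{fi} assert that some $\tl=\lambda CI\le 1/(6L)$ gives
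\begin{equation}\label{eq:target}
\E\big[\F(\bar\x^{(\JJ)})-\F(\x^*)\big]\le \frac92\mu\norm{\x^{(0)}-\x^*}^2e^{-\mu\tl\JJ/2}
+\frac{12\tl\delta^2}{CI}+\frac{18L\tl^2\delta^2}{CI}+\frac{18L\tl^2\nu_*^2}{C}.
\end{equation}
Here $\bar\x^{(\JJ)}$ averages the global models $\x^{(0)},\dots,\x^{(\JJ)}$ with weights $\rho^{j+1}$, where $\rho=1-\mu\tl/2$. The other symbols are defined in Section~\ref{sec:prelim}. Li and Lyu \cite{ll23,ll25} had proved the same inequality for sequential \fl~without delays, with the increasing weights $\rho^{-(j+1)}$ and for $\JJ\ge 6L/\mu$. Theirs is the simplest earlier proof of \eqref{eq:target} that we know.

Sequential training with one exact gradient step per client is random reshuffling. For that case, Mishchenko, Khaled and Richt\'arik \cite{mkr} centre the gradients at the optimum, apply the three-point identity, and absorb errors in Bregman divergences. We take these ideas from them. Later work treats regularized client participation \cite{malinovsky}, last iterates \cite{cd} and large steps \cite{liu}. For delayed gradients, steps inversely proportional to the delay were analysed in \cite{arjevani,sk}. From Stich and Karimireddy \cite{sk} we take the separation of noise from bias in a delayed sum, and the summation against slowly growing weights. The use of geometric weights follows Stich \cite{stich}.

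\subsection{Motivation}

The arguments of \cite{ll23} and \cite{fi} pass through the same seven steps: a martingale identity, a perturbed strong convexity inequality, the variance of sampling without replacement, an exact double sum of such variances, a one-round recursion, a drift bound, and a lemma on learning rates. The recursion and the drift bound each split the gradients into four parts. The drift then appears on both sides of its own estimate and has to be solved for.

This happens because every local gradient is compared with a gradient at the global model. We never make that comparison. We measure all displacements by the centred gradients \emph{at the points where they were computed}. The three-point identity supplies the squared norms of these same vectors with a negative sign, so they cancel without being estimated. The convex analysis in \cite{mkr} views an epoch as an implicit step to its endpoint. We apply the identity at the start of the round, a point that does not depend on the round's samples. This is why gradient noise and partial participation need so little extra work.

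\subsection{Contributions}

(i) We prove \eqref{eq:target} with its last three constants $12,18,18$ reduced to $3,0,2$. The proof has no self-referential drift estimate, no sampling variance formula and no learning-rate lemma. Of the covariance between two sampled clients it uses only the sign.

(ii) We cover the weights printed in \cite{fi} and the increasing weights of \cite{ll23} together. For the latter, the bound holds on a whole interval of learning rates. The delays are treated explicitly.

(iii) We show that the literal statement in \cite{fi} needs two corrections. First, its Algorithm~1 averages the client models, whereas its proof adds the client increments. With averaging, \eqref{eq:target} can fail for every learning rate and every horizon, so we use the additive rule. Second, \eqref{eq:target} can fail for every admissible learning rate when the horizon is short. We assume $\JJ\ge\max\{3,\tau_{\max}+1\}L/\mu$, where $\tau_{\max}$ bounds the delays. Without delays, this is weaker than the condition in \cite{ll23}.

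Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the assumptions and the algorithm. Sections~\ref{sec:tools} and~\ref{sec:conv} contain the whole proof. Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusion} concludes. Partial participation is treated in the Appendix.

\section{Preliminaries and Main Assumptions}\label{sec:prelim}

\paragraph{Notation}
Client $c\in\{1,\dots,C\}$ has the objective $\F_c(\x)=\E_{\xi\sim\mathcal D_c}f_c(\x;\xi)$ on $\mathbb R^d$. The global objective is $\F=\frac1C\sum_c\F_c$, with minimizer $\x^*$. We put
\[
N=CI,\qquad \tl=\lambda N,\qquad \rho=1-\frac{\mu\tl}{2},\qquad
\nu_*^2=\frac1C\sum_{c=1}^C\norm{\nabla\F_c(\x^*)}^2 .
\]
The last quantity is denoted by both $\beta_*^2$ and $\nu_*^2$ in \cite{fi}.

\paragraph{Key Mathematical Concepts}
The Bregman divergence of $f$ is $D_f(\x,\y)=f(\x)-f(\y)-\inp{\nabla f(\y)}{\x-\y}$. We quote one textbook fact \cite[Theorem~2.1.5]{nesterov}. If $f$ is convex on $\mathbb R^d$ and $\nabla f$ is $L$-Lipschitz, then
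\begin{equation}\label{eq:bregman}
\frac1{2L}\norm{\nabla f(\x)-\nabla f(\y)}^2\le D_f(\x,\y)\le\frac L2\norm{\x-\y}^2 .
\end{equation}

\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla\F_c$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Stochastic Gradient Variance]\label{as:noise}
For all $c$ and $\x$, and $\xi\sim\mathcal D_c$, the vector $\nabla f_c(\x;\xi)-\nabla\F_c(\x)$ has mean zero and second moment at most $\delta^2$.
\end{assumption}

\begin{assumption}[Strong Convexity]\label{as:convex}
Each $\F_c$ is convex, and $\F$ is $\mu$-strongly convex with $\mu>0$.
\end{assumption}

Assumption~\ref{as:convex} holds in particular when every $\F_c$ is $\mu$-strongly convex, as in \cite{fi}. Note that $\mu\le L$.

\section{Problem Formulation}\label{sec:problem}

The initial model $\x^{(0)}$ is fixed. Round $j\ge0$ uses a permutation $\psi^{(j)}$ of the clients and consists of steps $t=1,\dots,N$. Client $\psi^{(j)}_c$ performs steps $(c-1)I+1,\dots,cI$. At step $t$, the client computes a stochastic gradient $\q_t^{(j)}$ of its objective at a point $\y_t^{(j)}$, where
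\begin{align}
\text{Local model:}&\quad \y_t^{(j)}=\x^{(j-\tau_t^{(j)})}-\lambda\sum_{s\in A_t}\q_s^{(j)},\label{eq:local}\\
\text{Global update:}&\quad \x^{(j+1)}=\x^{(j)}-\lambda\sum_{t=1}^N\q_t^{(j)}.\label{eq:global}
\end{align}
Here $\tau_t^{(j)}$ is an integer delay, and $A_t\subseteq\{1,\dots,t-1\}$ is any non-random set.

Rule \eqref{eq:global} is the update analysed in \cite[proof of Lemma~5]{fi}. Rule \eqref{eq:local} includes both local rules found in that paper. If $A_t$ consists of the client's own earlier steps and each client keeps one delay throughout a round, the clients train independently from stale models, as in its Algorithm~1. If $A_t=\{1,\dots,t-1\}$, we obtain the rule in the proof of its Lemma~6. With zero delays, this last choice is sequential \fl~\cite{ll23}.

We call the collection of all permutations and delays the \emph{schedule}.

\begin{assumption}[Bounded Staleness and Sampling]\label{as:schedule}
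Each $\psi^{(j)}$ is uniformly distributed, and $0\le\tau_t^{(j)}\le\min\{j,\tau_{\max}\}$. Given the schedule, the data samples are independent, and each is drawn from the distribution of the client that uses it.
\end{assumption}

Thus the delays may vary with the round, the step and the identity of the client, but they do not react to the sampled data. We write
\[
m=\max\{3,\tau_{\max}+1\}.
\]

\section{Theoretical Requisites for the Convergence Analysis}\label{sec:tools}

Assumptions~\ref{as:smooth}--\ref{as:schedule} are in force in this section and the next. By induction on the steps, all iterates have finite second moments. The first lemma is standard (compare \cite{mkr}). Its middle term will pay for the drift.

\begin{lemma}\label{lem:three}
Let $f$ be as in \eqref{eq:bregman}, let $\x,\y,\z\in\mathbb R^d$, and put $\g=\nabla f(\y)-\nabla f(\z)$. Then
\[
2\inp{\g}{\x-\z}\ge 2D_f(\x,\z)+\frac1L\norm{\g}^2-L\norm{\x-\y}^2 .
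\]
\end{lemma}

\begin{proof}
Expanding the definitions gives $\inp{\g}{\x-\z}=D_f(\x,\z)+D_f(\z,\y)-D_f(\x,\y)$. Apply \eqref{eq:bregman} to the last two terms.
\end{proof}

If client $c$ performs step $t$ of round $j$, we split its gradient as
\[
\q_t^{(j)}=\underbrace{\nabla\F_c(\y_t^{(j)})-\nabla\F_c(\x^*)}_{\g_t^{(j)}}
+\underbrace{\nabla\F_c(\x^*)}_{\va_t^{(j)}}
+\underbrace{\q_t^{(j)}-\nabla\F_c(\y_t^{(j)})}_{\ve_t^{(j)}} .
\]
The vectors $\va_t^{(j)}$ are determined by the schedule, and over a complete round they sum to $N\nabla\F(\x^*)=0$. Each $\ve_t^{(j)}$ has mean zero given the schedule and all earlier samples. Put
\[
G_j=\frac1N\sum_{t=1}^N\E\norm{\g_t^{(j)}}^2,\qquad H_j=G_j+G_{j-1}+\dots+G_{j-m+1},
\]
with $G_k=0$ for $k<0$. The next lemma bounds the server step and the drift, staleness included, by one computation.

\begin{lemma}\label{lem:move}
For all $j$ and $t$,
\begin{align}
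\E\norm{\x^{(j+1)}-\x^{(j)}}^2&\le2\tl^2\Big(G_j+\frac{\delta^2}N\Big),\label{eq:step}\\
\E\norm{\y_t^{(j)}-\x^{(j)}}^2&\le2\tl^2\Big(mH_j+\frac{m\delta^2}N+\frac{\nu_*^2}C\Big).\label{eq:drift}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:local} and \eqref{eq:global}, $\y_t^{(j)}-\x^{(j)}=\lambda\sum\pm\q$. The sum runs over the $\tau_t^{(j)}$ preceding complete rounds, with sign $+$, and over the steps $A_t$ of round $j$, with sign $-$. These are at most $mN$ steps, determined by the schedule and lying in rounds $j-m+1,\dots,j$. Given the schedule, $\sum\pm\va$ is constant and $\sum\pm\ve$ has mean zero. Hence
\[
\E\Big\|\sum\pm\q\Big\|^2\le2\,\E\Big\|\sum\pm\g\Big\|^2+2\,\E\Big\|\sum\pm\ve\Big\|^2+2\,\E\Big\|\sum\pm\va\Big\|^2 .
\]
The first expectation on the right is at most $mN^2H_j$, by Cauchy--Schwarz. The second is at most $mN\delta^2$, since the noises are orthogonal given the schedule.

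In the third, complete rounds contribute zero. What remains is $-\sum_cn_c\vb_c$, where $\vb_c=\nabla\F_{\psi_c^{(j)}}(\x^*)$ and the counts $0\le n_c\le I$ are non-random. The $\vb_c$ are exchangeable and sum to zero, so for $c\ne c'$,
\begin{equation}\label{eq:sign}
0=\E\inp{\vb_c}{\vb_1+\dots+\vb_C}=\nu_*^2+(C-1)\,\E\inp{\vb_c}{\vb_{c'}} .
\end{equation}
The cross terms are therefore nonpositive, and the third expectation is at most $CI^2\nu_*^2=N^2\nu_*^2/C$. This proves \eqref{eq:drift}. The same computation for the $N$ steps of round $j$, where $\sum\va=0$, gives \eqref{eq:step}.
\end{proof}

\section{Convergence Analysis of \afl}\label{sec:conv}

\subsection{The Recursion}

Let
\[
r_j=\E\norm{\x^{(j)}-\x^*}^2,\qquad \Delta_j=\E\F(\x^{(j)})-\F(\x^*),\qquad
B=\frac{3\tl\delta^2}{N}+\frac{2L\tl^2\nu_*^2}{C}.
\]

\begin{lemma}\label{lem:rec}
If $0<\tl\le1/(2Lm)$, then
\begin{equation}\label{eq:rec}
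\tl\Delta_j\le\rho r_j-r_{j+1}+\tl B+\frac{\tl}{L}\Big(\frac{H_j}{2m}-\frac23G_j\Big).
\end{equation}
\end{lemma}

\begin{proof}
Expand $r_{j+1}$ using \eqref{eq:global}. In the cross term, the $\va_t^{(j)}$ sum to zero and the $\ve_t^{(j)}$ have conditional mean zero. Thus
\[
r_{j+1}=r_j-2\lambda\sum_{t=1}^N\E\inp{\g_t^{(j)}}{\x^{(j)}-\x^*}+\E\norm{\x^{(j+1)}-\x^{(j)}}^2 .
\]
Apply Lemma~\ref{lem:three} at $(\x^{(j)},\y_t^{(j)},\x^*)$ to the objective of the client performing step $t$. Each client performs $I$ steps, so the divergences sum to $N(\F(\x^{(j)})-\F(\x^*))$. Together with Lemma~\ref{lem:move}, this gives
\[
r_{j+1}\le r_j-2\tl\Delta_j-\frac\tl LG_j
+2L\tl^3\Big(mH_j+\frac{m\delta^2}N+\frac{\nu_*^2}C\Big)+2\tl^2\Big(G_j+\frac{\delta^2}N\Big).
\]
Strong convexity gives $r_j-\tl\Delta_j\le\rho r_j$. Now \eqref{eq:rec} follows from $2L^2\tl^2m\le1/(2m)$, $2L\tl m\le1$ and $2L\tl\le1/3$.
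\end{proof}

\subsection{The Convergence Bound}

For positive weights $\pi_j$, let $\Pi=\sum_{j=0}^{\JJ}\pi_j$ and $\bar\x^{(\JJ)}=\Pi^{-1}\sum_{j=0}^{\JJ}\pi_j\x^{(j)}$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:schedule} hold, and run \eqref{eq:local}--\eqref{eq:global} with $0<\tl\le1/(2Lm)$. Suppose that either
\begin{enumerate}
\item[(i)] $\pi_j=\rho^{-(j+1)}$ and $\mu\tl\JJ\ge1/2$, or
\item[(ii)] $\pi_j=\rho^{j+1}$ and $\mu\tl\JJ=1/2$.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
\E\big[\F(\bar\x^{(\JJ)})-\F(\x^*)\big]\le\frac92\mu\norm{\x^{(0)}-\x^*}^2e^{-\mu\tl\JJ/2}+\frac{3\tl\delta^2}{CI}+\frac{2L\tl^2\nu_*^2}{C}.
\end{equation}
In particular, for every $\JJ\ge mL/\mu$ and either choice of weights, there is a $\tl\le1/(6L)$ for which \eqref{eq:target} holds.
\end{theorem}

\begin{proof}
Multiply \eqref{eq:rec} by $\pi_j$ and sum over $0\le j\le\JJ$. Both choices of weights satisfy $\rho\pi_{j+1}\le\pi_j$, so the terms $\pi_j(\rho r_j-r_{j+1})$ sum to at most $\pi_0r_0$. Also $\rho^m\ge1-m\mu\tl/2\ge3/4$, so $\pi_j\le\frac43\pi_k$ whenever $k\le j<k+m$. Hence
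\[
\frac1{2m}\sum_{j=0}^{\JJ}\pi_jH_j\le\frac23\sum_{k=0}^{\JJ}\pi_kG_k ,
\]
and the gradient terms drop out. By convexity of $\F$,
\[
\E\big[\F(\bar\x^{(\JJ)})-\F(\x^*)\big]\le\frac1\Pi\sum_{j=0}^{\JJ}\pi_j\Delta_j\le\frac{\pi_0}{\tl\Pi}\,r_0+B .
\]

It remains to check that $\pi_0/(\tl\Pi)\le\frac92\mu e^{-\theta}$, where $u=\mu\tl/2$ and $\theta=u\JJ$. In case (i), $\theta\ge1/4$ and $\pi_j/\pi_0\ge e^{uj}$. Comparison with an integral gives $\Pi/\pi_0\ge(e^\theta-1)/u\ge e^\theta/(5u)$, so $\pi_0/(\tl\Pi)\le\frac52\mu e^{-\theta}$. In case (ii), $\theta=1/4$ and $\pi_j/\pi_0\ge1-uj\ge3/4$. Thus $\pi_0/(\tl\Pi)\le4/(3\tl\JJ)=\frac83\mu\le\frac92\mu e^{-1/4}$.

For the last assertion take $\tl=1/(2\mu\JJ)$, which is at most $1/(2Lm)\le1/(6L)$.
\end{proof}

\noindent\textbf{Remark 1.}
Case (ii) gives the existence statement of \cite{fi} with its printed weights. Case (i) is the one that yields convergence, since it allows $\mu\tl\JJ\to\infty$. For $\tau_{\max}\le2$ it covers every $\tl\in[1/(2\mu\JJ),1/(6L)]$, so it also contains the strongly convex case of \cite[Theorem~1]{ll23}.

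\section{Counterexamples}\label{sec:examples}

The following examples explain the conditions of Theorem~\ref{thm:main}. They are not used in its proof. In each, $I=1$, $A_t=\emptyset$, the gradients are exact, and all clients have the same objective
\[
\F(\x)=\frac12\sum_n\ell_nx_n^2,\qquad \mu\le\ell_n\le L .
\]
Every listed coordinate starts at $1$. Extra coordinates starting at $0$ can be added to make $\mu$ and $L$ the exact extreme curvatures. With $u$ and $\theta$ as above, the right side of \eqref{eq:target} is $\frac92\mu r_0e^{-\theta}$.

\subsection{Averaging the Client Models}

Replace \eqref{eq:global} by the mean of the clients' final models, with no delays. Take $C=10^6$, $L=\mu C/2$ and $\ell=(\mu,L)$. Then $\x^{(j)}=\big((1-2u/C)^j,(1-u)^j\big)$. Since $1-v\ge e^{-2v}$ on $[0,\frac12]$, every weighted average of $\x^{(0)},\dots,\x^{(\JJ)}$ is coordinatewise at least $(e^{-4\theta/C},e^{-2\theta})$. Therefore
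\[
\frac{e^\theta}{\mu}\F(\bar\x^{(\JJ)})\ge\frac12e^{\theta(1-8/C)}+\frac C4e^{-3\theta}>9=\frac92r_0 .
\]
Indeed, the first summand exceeds $9$ for $\theta\ge3$, and the second does for $\theta\le3$. So \eqref{eq:target} fails for every $\JJ$, every $\tl\le1/(6L)$ and all weights.

\subsection{Short Horizons}

Return to \eqref{eq:global}, with no delays and a single curvature $\ell=40\mu\le L$. If $\JJ\le L/(14\mu)$ and $\tl\le1/(6L)$, then $x^{(j)}\ge1-40\mu\tl j\ge1/2$ for $j\le\JJ$. Hence $\F(\bar\x^{(\JJ)})\ge5\mu$, and \eqref{eq:target} fails.

If instead $\JJ\le\tau_{\max}$, all gradients up to round $\JJ$ may be evaluated at $\x^{(0)}$. For $\ell=(L,L/2)$, every average then has the form $(1-v,1-v/2)$. The minimum of $\F$ on this line is $L/18$, which exceeds $9\mu$ when $L>162\mu$. The required horizon must therefore grow with each of $L/\mu$ and $\tau_{\max}$. We do not claim that their product is necessary.

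\subsection{Large Steps with Delays}

Let $\tau_{\max}\ge2$ and $\ell=L$, and use the delay $j\bmod m$ in round $j$. Then $x^{(km)}=(1-mL\tl)^k$, which is unbounded if $2/(Lm)<\tl\le1/(6L)$. For the increasing weights, $\Pi/\pi_{\JJ}\le1/u$ for every $\JJ$, so bounded averages would force bounded iterates. Thus \eqref{eq:target} fails for infinitely many $\JJ$. The delay-dependent cap $1/(2Lm)$ in case (i) cannot be raised by more than a factor of four.

\subsection{The Decreasing Weights}

Take $\ell=\mu$, no delays and $\pi_j=\rho^{j+1}$. Then $x^{(j)}=(1-2u)^j$, and the averages decrease to $1/(3-2u)\ge1/3$. So $\F(\bar\x^{(\JJ)})\ge\mu/18$ for every $\JJ$, and \eqref{eq:target} forces $\mu\tl\JJ\le2\ln81<9$. With these weights, a learning rate $O(1/(\mu\JJ))$, as in case (ii), is unavoidable.

\section{Conclusion}\label{sec:conclusion}

For the additive server update and a sufficiently long horizon, the \afl~bound follows from the three-point identity, one second-moment estimate and a weighted sum. The centred local gradients cancel, so they never have to be bounded. Staleness restricts the learning rate and the horizon, but it does not enter the error terms.

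\appendix[Partial Participation]

Theorem~1 of \cite{fi} concerns full participation, but its proof also displays a bound for $J\le C$ active clients. Our argument gives this as well. Let $C\ge2$, let only $\psi_1^{(j)},\dots,\psi_J^{(j)}$ train in round $j$, and put $N=JI$ and $\tl=\lambda N$. Assume that the permutations are independent and that the delays of round $j$ are functions of $\psi^{(j)}$.

Then $\x^{(j)}$ is independent of $\psi^{(j)}$. The proof of Lemma~\ref{lem:rec} used two sums over a round, that of the $\inp{\va_t^{(j)}}{\x^{(j)}-\x^*}$ and that of the divergences. Both keep their values in expectation.

In Lemma~\ref{lem:move}, a complete round $k$ now contributes the mean-zero vector $\sum_t\va_t^{(k)}$. By \eqref{eq:sign}, its second moment is
\[
I^2\nu_*^2\Big(J-\frac{J(J-1)}{C-1}\Big)=N^2\omega,\qquad\text{where}\quad \omega=\frac{(C-J)\nu_*^2}{J(C-1)} .
\]
Given $\psi^{(j)}$, the delay and the $\va$-sum over $A_t$ are fixed, while the contributions of earlier rounds are independent and have mean zero. So Lemma~\ref{lem:move} holds with $\delta^2/N+\omega$ in place of $\delta^2/N$, and with $\nu_*^2/J$ in place of $\nu_*^2/C$. The rest of the proof is unchanged. Under the conditions of Theorem~\ref{thm:main} it gives
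\[
\E\big[\F(\bar\x^{(\JJ)})-\F(\x^*)\big]\le\frac92\mu r_0e^{-\mu\tl\JJ/2}+\frac{3\tl\delta^2}{JI}+\frac{3\tl(C-J)\nu_*^2}{J(C-1)}+\frac{2L\tl^2\nu_*^2}{J}.
\]

\end{document}
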